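# Sharp concentration for binary embeddings with structured hashed projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary embeddings that apply the sign function to a Ψ-regular Gaussian projection. This class, introduced by Choromanska et al., contains Toeplitz and circulant matrices. We determine the worst-case probability that the Hamming distance between two hashes misses the normalized angle by more than $\epsilon$. Our upper and lower bounds have the same exponent up to absolute constants, for every hash size $k$ up to the dimension $n$ and every $\Psi$. They involve no chromatic number, no assumption on the data and no logarithmic loss. Above an explicit polynomial threshold on $n$, every Ψ-regular matrix attains Hoeffding's bound for independent rows, with asymptotically the same constant in the exponent. We also find the exact order of the exponent for 0-regular matrices without Hadamard preprocessing, and obtain the variance bound conjectured by Dirksen and Stollenwerk.

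## 1. Introduction

The signs of $k$ independent Gaussian projections estimate the normalized angle between two vectors within $\epsilon$, except with probability $2e^{-2\epsilon^2k}$. Structured projections reuse a small pool of Gaussian variables. They are cheaper to store and often faster to apply, but their output bits are dependent. This paper determines how much concentration the dependence costs.

Choromanska et al. (2016) studied this question for Ψ-regular matrices, in which two rows share at most $\Psi$ variables in matching columns. Their main result, Theorem 4.1, concerns the *extended* model, which starts with a randomized Hadamard transform. It requires $n$ to exceed an unspecified function of $k$. The bound deteriorates with a chromatic number attached to the matrix and with the inverse of the angle, and its exponent is at most $\epsilon^2k/2$.

We show that the worst-case failure probability of this model is $\exp(-\Theta(I_\Psi(\epsilon)))$, up to constant prefactors, where

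$$
I_\Psi(\epsilon)=\begin{cases}
\min\big\{\epsilon^2k,\ \max\{\sqrt{\epsilon k},(\epsilon n)^{1/3}\}\big\},&\Psi=0,\\[2pt]
\min\big\{\epsilon^2k,\ \epsilon\sqrt n,\ (\epsilon n)^{1/3},\ \sqrt{\epsilon n/\Psi}\big\},&\Psi\ge1.
\end{cases}\tag{1}
$$

Toeplitz and circulant matrices attain the first line. Allowing a single coincidence between two rows changes the answer: for $k=n$ and constant $\epsilon$, the exponent drops from $n^{1/2}$ to $n^{1/3}$. For 0-regular matrices without the Hadamard transform, the exponent is $\epsilon\sqrt k$.

Section 2 reviews earlier results and Section 3 defines the models. Section 4 states the theorems and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Related work

The unstructured estimator is due to Charikar (2002). The chromatic-number analysis of Choromanska et al. (2016) was extended to other models by Choromanski and Sindhwani (2016). Most later work concerns circulant matrices.

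For $N$ sufficiently well-spread points, Yu et al. (2018) proved that $O(\epsilon^{-2}\log^2N)$ bits suffice. Kim et al. (2018) address the optimal bit complexity under additional assumptions. For arbitrary points, Oymak (2016) obtained $O(\epsilon^{-3}\log N)$ bits when $\log N\lesssim\epsilon^2n^{1/3}/\log n$, using randomly selected rows and Hadamard preprocessing. Our Corollary 4.2 gives $O(\epsilon^{-2}\log N)$ bits when $\log N\lesssim\min\{(\epsilon n)^{1/3},\epsilon^2n\}$, for every 0-regular matrix.

Without Hadamard preprocessing, Dirksen and Stollenwerk (2018) bounded the variance by $O(1/k+1/\sqrt n)$ for randomly selected circulant rows. They conjectured that the second term can be removed. Our Theorem 4.2 removes it for every choice of rows.

Other fast embeddings change the construction. They use a median over independent blocks (Yi et al., 2015; Dirksen and Stollenwerk, 2018), a double circulant matrix with random thresholds (Dirksen et al., 2022), or independent sparse rows (Smola, 2026). They can handle larger datasets than Corollary 4.2, but do not describe the Ψ-regular estimator.

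For *linear* Toeplitz and circulant embeddings, the counterpart of the exponent $\epsilon\sqrt k$ appears in Vybíral (2011) and Freksen and Larsen (2020). We borrow the flat test vector of the latter. Vectors that remain sparse under the Walsh–Hadamard transform are also a familiar source of lower bounds (see Fandina et al., 2023).

Our upper bounds build on the Gaussian Hölder inequality of Chen et al. (2015), which Kawada (2026) also applies to sums of signs. We combine it with second-order concentration in the manner of Adamczak and Wolff (2015), and with iterated matrix Khintchine inequalities, an idea of Haagerup and Pisier (1993).

## 3. Hashing mechanism

We use the models of Choromanska et al. (2016). Throughout, $n\ge2$ and $1\le k\le n$.

### 3.1 Structured matrices

**Definition 3.1.** Let $g_1,\dots,g_t$ be independent $\mathcal N(0,1)$ variables, where $n\le t\le kn$. A $k\times n$ matrix with entries $\mathcal P_{ij}=\sum_{l\in S_{ij}}g_l$ is *Ψ-regular* if:

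- in each row, the sets $S_{ij}$ are nonempty, disjoint and of equal size;
- $\sum_j|S_{ij}\cap S_{i'j}|\le\Psi$ whenever $i\ne i'$.

Any $k$ distinct rows of a Toeplitz or circulant Gaussian matrix form a 0-regular matrix.

### 3.2 Hashing methods

Let $\mathcal R$ and $\mathcal D=\operatorname{diag}(d)$ be diagonal matrices of independent uniform signs, independent of each other and of $\mathcal P$. Let $\mathcal H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. The *extended* and *short* hashes are, respectively,

$$h(x)=\operatorname{sign}(\mathcal{PDHR}x),\qquad h(x)=\operatorname{sign}(\mathcal{PD}x).$$

For unit vectors $p,r$ at angle $\theta_{p,r}$, the estimator and its error are

$$\tilde\theta^n_{p,r}=\frac1{2k}\|h(p)-h(r)\|_1,\qquad \xi_{p,r}=\tilde\theta^n_{p,r}-\frac{\theta_{p,r}}\pi .$$

The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random variable, $\|\cdot\|_u$ is the $L^u$ norm.

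## 4. Theoretical results

### 4.1 Unbiasedness and the conditional covariance

Let the columns of $U_0\in\mathbb R^{n\times2}$ be an orthonormal basis of a plane containing $p,r$. Put $U=\mathcal{HR}U_0$ in the extended model and $U=U_0$ in the short one.

Let $A_i\in\mathbb R^{t\times n}$ have the orthonormal columns $a_{ij}=\mathbf 1_{S_{ij}}/\sqrt{|S_{ij}|}$. Row $i$ of $\mathcal P$ is a positive multiple of $g^\top A_i$. Define

$$V(d)=[A_1\operatorname{diag}(d)U,\dots,A_k\operatorname{diag}(d)U],\qquad Z=V(d)^\top g .$$

Given the signs, $Z=(Z_1,\dots,Z_k)$ is centered Gaussian with covariance $\Sigma=\Sigma(d)=V(d)^\top V(d)$. Its $2\times2$ diagonal blocks are $\Sigma_{ii}=I$. Almost surely,

$$\tilde\theta^n_{p,r}=\frac1k\sum_if(Z_i),\qquad f(z)=\mathbf 1\{\langle z,U_0^\top p\rangle\langle z,U_0^\top r\rangle<0\}.$$

By rotation invariance, the conditional mean is $\theta_{p,r}/\pi$ for every value of the signs. Beyond this, the upper bounds use only that $f$ is even and takes values in $[0,1]$.

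### 4.2 Concentration inequalities

The argument for the extended model has three steps.

- We prove a concentration inequality for even bounded functions of correlated Gaussian vectors. Large eigenvalues of $\Sigma$ enter it only through a correction to Hoeffding's bound.
- We bound $\Sigma-I$ for typical $\mathcal D$.
- We show that atypical signs increase $\Sigma$ by at most a factor close to one, plus a positive matrix of small trace.

**Theorem 4.1.** *Consider any extended Ψ-regular hashing model. For $u\ge2$, put $q=\max\{k,n/u\}$ if $\Psi=0$, and $q=n/u$ otherwise. Then for all unit vectors $p,r$ and all $\eta\in(0,1]$, with probability at least $1-5e^{-u}$,*

$$|\xi_{p,r}|\le(1+\eta)\sqrt{\frac u{2k}}+\frac C\eta\left(\sqrt{\frac uq}+\frac{u^2}q+\frac{\Psi u^2}n\right).$$

The quantity $\sqrt{u/(2k)}$ is Hoeffding's bound for independent rows.

**Corollary 4.1.** *In any extended Ψ-regular model, $\mathbb P(|\xi_{p,r}|>\epsilon)\le Ce^{-cI_\Psi(\epsilon)}$ for all $p,r$ and $\epsilon>0$.*

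For example, Toeplitz hashing has error at most $k^{-1/3}$ with probability $1-Ce^{-ck^{1/3}}$ for every $n\ge k$. Choromanska et al. state this rate only for sufficiently large $n$.

**Corollary 4.2.** *Fix $N\ge2$ unit vectors and $\epsilon,\delta,\eta\in(0,1)$, and let $u=\log(5N^2/\delta)$. In the extended model, all pairs satisfy $|\xi_{p,r}|\le\epsilon$ with probability at least $1-\delta$ in either of these cases:*

1. *$\Psi$ is arbitrary, $k\ge(1+\eta)\dfrac{u}{2\epsilon^2}$ and $n\ge\dfrac{C}{\eta^4}\left(\dfrac{u^2}{\epsilon^2}+\dfrac{(u+\Psi)u^2}\epsilon\right)$;*
2. *$\Psi=0$, $k\ge Cu/\epsilon^2$ and $n\ge Cu^3/\epsilon$.*

**Remark 4.1.** We compare with Theorem 4.1 of Choromanska et al. one pair at a time. As printed, it covers all pairs without a union-bound factor on its term $\Lambda$. Some dependence on $N$ is needed there, since two of any $2^k+1$ orthonormal vectors receive the same hash.

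We turn to the short model.

**Theorem 4.2.** *In any short 0-regular hashing model, for all $p,r$ and $\epsilon>0$,*

$$\mathbb P(|\xi_{p,r}|>\epsilon)\le Ce^{-c\epsilon\sqrt k},\qquad \operatorname{Var}(\tilde\theta^n_{p,r})\le C/k .$$

The corresponding result of Choromanska et al. concerns Toeplitz matrices. It gives variance $O((\log k/k^2)^{1/3})$ and a Chebyshev tail.

### 4.3 Lower bounds

**Theorem 4.3.** *Let $0<\epsilon\le c$.*

1. *Let $n$ be a power of two and let $\mathcal H$ be the normalized Sylvester–Hadamard matrix. For every $k\le n$ and $\Psi\ge0$, there are a Ψ-regular matrix and unit vectors $p,r$ for which the extended model satisfies*
$$\mathbb P(|\xi_{p,r}|>\epsilon)\ge ce^{-CI_\Psi(\epsilon)}.$$
*For $\Psi=0$, both the Toeplitz and the circulant Gaussian matrix have this property.*
2. *For every $k\le n$, there are $p,r$ for which the short Toeplitz model satisfies $\mathbb P(|\xi_{p,r}|>\epsilon)\ge ce^{-C\epsilon\sqrt k}$.*

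## 5. Conclusions

The worst-case exponent of extended Ψ-regular hashing is given by (1), and chromatic numbers play no role in it. Our lower bounds concern a single pair, so they settle the dependence on the failure probability. We do not claim that the union bound in Corollary 4.2 gives the largest possible $N$ when $\delta$ is constant.

## References

- Adamczak, R. and Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Chen, W.-K., Dafnis, N. and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015. arXiv:1306.2410.
- Choromanska, A., Choromanski, K., Bojarski, M., Jebara, T., Kumar, S. and LeCun, Y. Binary embeddings with structured hashed projections. *ICML*, 2016. arXiv:1511.05212.
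- Choromanski, K. and Sindhwani, V. Recycling randomness with structure for sublinear time kernel expansions. *ICML*, 2016.
- Dirksen, S., Mendelson, S. and Stollenwerk, A. Fast metric embedding into the Hamming cube. arXiv:2204.04109, 2022.
- Dirksen, S. and Stollenwerk, A. Fast binary embeddings with Gaussian circulant matrices: improved bounds. *Discrete Comput. Geom.*, 2018.
- Fandina, O., Høgsgaard, M. and Larsen, K. G. The fast Johnson–Lindenstrauss transform is even faster. *ICML*, 2023.
- Freksen, C. and Larsen, K. G. On using Toeplitz and circulant matrices for Johnson–Lindenstrauss transforms. *Algorithmica*, 2020.
- Haagerup, U. and Pisier, G. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- Kawada, S. Universal radial laws for random polynomials. arXiv:2610.11324, 2026.
- Kim, S., Kim, J. and Choi, S. On the optimal bit complexity of circulant binary embedding. *AAAI*, 2018.
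- Lust-Piquard, F. Inégalités de Khintchine dans $C_p$. *C. R. Acad. Sci. Paris*, 1986.
- Oymak, S. Near-optimal sample complexity bounds for circulant binary embedding. arXiv:1603.03178, 2016.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Smola, A. One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730, 2026.
- Talagrand, M. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. AMS*, 1988.
- Vybíral, J. A variant of the Johnson–Lindenstrauss lemma for circulant matrices. *J. Funct. Anal.*, 2011.
- Yi, X., Caramanis, C. and Price, E. Binary embedding: fundamental limits and fast algorithm. *ICML*, 2015.
- Yu, F., Bhaskara, A., Kumar, S., Gong, Y. and Chang, S.-F. On binary embedding using circulant matrices. *JMLR*, 2018.

# Supplementary Material

Besides textbook inequalities (Hoeffding, Khintchine, Bonami, Paley–Zygmund, decoupling), we use four results.

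**(T1)** (Chen et al., 2015, Theorem 1(i).) Let $(G_i)$ be jointly centered Gaussian vectors with covariance $T\preceq\operatorname{diag}(\alpha_iT_{ii})$, where $\alpha_i\ge1$. Then $\mathbb E\prod F_i(G_i)\le\prod\|F_i(G_i)\|_{\alpha_i}$ for nonnegative measurable $F_i$.

For $f_i$ with values in $[0,1]$, put $S=\sum(f_i(G_i)-\mathbb Ef_i(G_i))$. Hoeffding's lemma and (T1) give $\mathbb Ee^{xS}\le e^{x^2\sum\alpha_i/8}$ for real $x$. Hence

$$\mathbb P\Big(|S|>\sqrt{\tfrac u2\textstyle\sum\alpha_i}\Big)\le2e^{-u},\qquad\|S\|_u\lesssim\sqrt{u\textstyle\sum\alpha_i}.\tag{2}$$

**(T2)** (Pisier, 1986.) For a locally Lipschitz function $\Phi$ of a standard Gaussian vector and $u\ge2$, we have $\|\Phi-\mathbb E\Phi\|_u\lesssim\sqrt u\,\||\nabla\Phi|\|_u$.

**(T3)** (Lust-Piquard, 1986.) For fixed matrices $M_j$, the sum $M=\sum d_jM_j$ and $m\ge1$,

$$\mathbb E\operatorname{tr}(M^\top M)^m\le(Cm)^m\max\Big\{\operatorname{tr}\big(\textstyle\sum M_j^\top M_j\big)^m,\operatorname{tr}\big(\sum M_jM_j^\top\big)^m\Big\}.$$

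Put $\ell=\log(en)$. If both dimensions are at most $2n^2$, it follows that $\mathbb E\|M\|^2\lesssim\ell(\|\sum M_j^\top M_j\|+\|\sum M_jM_j^\top\|)$.

**(T4)** (Talagrand, 1988.) For nonempty $\mathcal G\subseteq\{\pm1\}^n$, we have $\mathbb E\exp(\operatorname{dist}(d,\operatorname{conv}\mathcal G)^2/8)\le1/\mathbb P(\mathcal G)$.

## 6. Proof of Theorem 4.1

For a symmetric $2k\times2k$ matrix $X$ with block rows $X_{i\bullet}\in\mathbb R^{2\times2k}$, define the norm

$$\gamma(X)=\Big(\frac1k\sum_i\|X_{i\bullet}\|_F^4\Big)^{1/4}.$$

It satisfies $\|X\|\le\|X\|_F\le\sqrt k\,\gamma(X)$. The first lemma is the Gaussian inequality announced in Section 4.2.

**Lemma 6.1.** *Let $Z_1,\dots,Z_k$ be jointly Gaussian, each standard in $\mathbb R^2$. Suppose their covariance satisfies*

$$\Sigma\preceq\lambda I+X+Y,\qquad 1\le\lambda\le2,\quad X=X^\top,\quad Y\succeq0 .$$

*Let $f:\mathbb R^2\to[0,1]$ be even and measurable, and let $u\ge2$. With probability at least $1-3e^{-u}$,*

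$$\Big|\sum_i(f(Z_i)-\mathbb Ef(Z_i))\Big|\le\sqrt{\frac{\lambda ku}2}+C\Delta,$$

*where $\Delta=\gamma(X)\sqrt{ku}+u\|X\|+\operatorname{tr}Y+u\|Y\|$.*

*Proof.* Write $\gamma=\gamma(X)$ and $\tau=\operatorname{tr}Y$. For integers $s\ge0$, let $\lambda_s=2^s\lambda$ and $B_s=(\Sigma-\lambda_sI)_+$, and put $B=B_0$. Monotonicity of eigenvalues gives $\|B\|\le\|X\|+\|Y\|$ and $\|B\|_F\le\sqrt k\gamma+\sqrt{\tau\|Y\|}$. Thus

$$\sqrt u\|B\|_F+u\|B\|\lesssim\Delta.\tag{3}$$

*Step 1: decomposition.* Write $Z$ as a finite sum of independent centered Gaussian vectors $G_{-1},G_0,G_1,\dots$, where $G_{-1}$ has covariance $\Sigma-B_0$ and $G_s$ has covariance $B_s-B_{s+1}$ for $s\ge0$. Then $W^s=\sum_{m\ge s}G_m$ has covariance $B_s$. The remainder $Z-W^s$ is independent of $W^s$ and has covariance $\Sigma-B_s\preceq\lambda_sI$.

Let $s(i)$ be the least $s$ with $\|(B_s)_{ii}\|\le1/2$, and let $k_s$ count the indices with $s(i)=s$. Put

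$$W_i=W_i^{s(i)},\qquad\varphi_i(z)=\mathbb Ef(z+\zeta_i),\qquad\zeta_i\sim\mathcal N\big(0,I-(B_{s(i)})_{ii}\big).$$

The sum to be bounded equals $S_*+\sum_sS_s$, where

$$S_*=\sum_i\big(\varphi_i(W_i)-\mathbb E\varphi_i(W_i)\big),\qquad S_s=\sum_{s(i)=s}\big(f(Z_i)-\varphi_i(W_i)\big).$$

*Step 2: the smooth part.* Let $P_s$ be the coordinate projection onto the blocks with $s(i)\le s$. The covariance of $(W_i)$ is $\Gamma=\sum_sP_s(B_s-B_{s+1})P_s$. Since $\|B_s-B_{s+1}\|=\|B_s\|-\|B_{s+1}\|$, we have $\|\Gamma\|\le\|B\|$.

Also $\Gamma_{ii'}=(B_{\max\{s(i),s(i')\}})_{ii'}$. Charging each block to the index of larger level, and using $B_s^2\preceq B^2$, gives

$$\|\Gamma\|_F^2\le2\sum_i\operatorname{tr}(B_{s(i)}^2)_{ii}\le2\|B\|_F^2 .$$

Each $\varphi_i$ is even. Since $\operatorname{Cov}\zeta_i\succeq I/2$, differentiating the Gaussian density gives $\|\nabla^2\varphi_i\|\le C$. Therefore $\Phi(x)=\sum_i\varphi_i((\Gamma^{1/2}x)_i)$ is even and $-C\Gamma\preceq\nabla^2\Phi\preceq C\Gamma$.

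Under the standard Gaussian measure $\mathbb E\nabla\Phi=0$. Applying (T2) with exponent 2 to each partial derivative gives $\mathbb E|\nabla\Phi|^2\lesssim\|\Gamma\|_F^2$. Moreover, $|\nabla\Phi|$ is $C\|\Gamma\|$-Lipschitz. Two more applications of (T2) yield

$$\|S_*\|_u\lesssim\sqrt u\,\||\nabla\Phi|\|_u\lesssim\sqrt u\|\Gamma\|_F+u\|\Gamma\|\lesssim\Delta .$$

*Step 3: the residuals.* Condition on $W^s$ and apply (2) to $S_s$ with $\alpha_i=\lambda_s/(1-\|(B_s)_{ii}\|)$. For $s=0$,

$$\sum\alpha_i\le\lambda\sum_i(1+2\|B_{ii}\|)\le\lambda(\sqrt k+\|B\|_F)^2 .$$

So $|S_0|\le\sqrt{\lambda ku/2}+C\Delta$ with probability at least $1-2e^{-u}$.

For $s\ge1$ we get $\|S_s\|_u\lesssim\sqrt{u\lambda_sk_s}$. Indices at level 1 have $\|B_{ii}\|>1/2$. Hence $k_1\le4\|B\|_F^2$ and $\|S_1\|_u\lesssim\Delta$.

*Step 4: counting higher levels.* Fix $s\ge2$ with $k_s>0$, and put $\mu=\lambda_{s-1}\ge2\lambda$. Then $\mu<\|\Sigma\|\le\lambda+\|B\|$, so $\mu\le2\|B\|$.

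Let $\Pi$ be the spectral projection of $\Sigma$ for $(\mu,\infty)$, and let $\rho$ be its rank. From $\mu\rho\le\operatorname{tr}(\Pi\Sigma)\le\lambda\rho+\gamma\sqrt{\rho k}+\tau$ we obtain

$$\rho\lesssim k\gamma^2/\mu^2+\tau/\mu.\tag{4}$$

Let $J$ be the coordinate projection onto the blocks at level $s$. Then

$$k_s/2\le\operatorname{tr}(JB_{s-1})\le\operatorname{tr}(J\Sigma\Pi)=\operatorname{tr}(\Pi\Sigma^{1/2}J\Sigma^{1/2}).$$

The right side is at most the sum of the $\rho$ largest eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$, which are those of $J\Sigma J$. By the hypothesis on $\Sigma$, this sum is at most $\lambda\rho+\sqrt\rho\|JX\|_F+\tau$.

Cauchy–Schwarz gives $\|JX\|_F^2\le\gamma^2\sqrt{k_sk}$. Solving for $k_s$,

$$k_s\lesssim\rho+\tau+\rho^{2/3}(k\gamma^4)^{1/3}.$$

Insert (4) and use $\tau^{2/3}(k\gamma^4/\mu^2)^{1/3}\le\tau+k\gamma^4/\mu^2$. For $\mu\ge\gamma^2$ this gives

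$$k_s\lesssim\tau+k\gamma^2/\mu^2+k(\gamma^2/\mu)^{4/3}.$$

For $\mu<\gamma^2$ use $k_s\le k$. All the resulting sums over the dyadic values $\mu\in[2,2\|B\|]$ are geometric, and

$$\sum_{s\ge2}\sqrt{u\lambda_sk_s}\lesssim\gamma\sqrt{ku}+\sqrt{u\|B\|\tau}\lesssim\Delta .$$

Thus $\|S_*+\sum_{s\ge1}S_s\|_u\lesssim\Delta$, and Markov's inequality finishes the proof. ∎

We next describe the covariance of the hashing model. Let $U_j\in\mathbb R^2$ be row $j$ of $U$, viewed as a column vector. Put

$$w_j=|U_j|^2,\qquad\kappa=k\max_jw_j,\qquad Q_{ii'}=A_i^\top A_{i'} .$$

Then $\sum w_j=2$ and $\|Q_{ii'}\|\le1$. Write $V(d)=\sum d_jV_j$, where $V_j=[a_{1j}U_j^\top,\dots,a_{kj}U_j^\top]$, and define

$$K=\sum_jV_j^\top V_j=\mathbb E_d\Sigma,\qquad L=\sum_jV_jV_j^\top=\sum_iA_i\operatorname{diag}(w)A_i^\top .$$

For every $z\in\mathbb R^n$,

$$\|L\|\le\kappa,\qquad\operatorname{tr}L=2k,\qquad\|V(z)\|_F^2=k\sum_jz_j^2w_j\le\kappa|z|^2.\tag{5}$$

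If $\Psi=0$, the vectors $a_{1j},\dots,a_{kj}$ are orthonormal for each $j$. Then $\|V_j\|^2=w_j$, and

$$K=I,\qquad\|L\|\le2,\qquad\|V(z)\|^2\le2|z|^2.\tag{6}$$

The following lemma is the only place where the upper bound uses the Hadamard matrix.

**Lemma 6.2.** *With probability at least $1-e^{-u}$ over $\mathcal R$,*

$$\kappa\lesssim\frac{k(u+\ell)}n,\qquad\sum_jw_j^2\lesssim\frac un,\qquad\gamma(K-I)\lesssim\frac{\sqrt k\,\Psi u}n.$$

*Proof.* Khintchine's inequality gives $\|w_j\|_m\lesssim m/n$ for $m\ge1$. Taking $m=u+\ell$ gives $\|\max_j w_j\|_m\lesssim m/n$.

Jensen's inequality with weights $w_j/2$ gives

$$\mathbb E\Big(\tfrac12\sum_jw_j^2\Big)^u\le\tfrac12\sum_j\mathbb Ew_j^{u+1}\le(Cu/n)^u .$$

Finally, $K_{ii}=I$. For $i\ne i'$ we have $\|K_{ii'}\|_F\le\sum_jQ_{ii'}(j,j)w_j$, where the coefficients are nonnegative and sum to at most $\Psi$. Since $2u\ge4$, Minkowski's inequality gives $\|\gamma(K-I)\|_{2u}\lesssim\sqrt k\,\Psi u/n$.

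Apply Markov's inequality to these three estimates. ∎

**Lemma 6.3.** *Fix $\mathcal R$ satisfying the conclusions of Lemma 6.2. Then*

$$\mathbb E_d\,\gamma(\Sigma-I)\lesssim\sqrt{\frac kq}+\frac{\sqrt k\,\Psi u}n,\qquad\mathbb E_d\|\Sigma-I\|\lesssim\eta+\frac{\ell^3k}{\eta q}+\frac{k\Psi u}n .$$

*Proof.* The terms containing $\Psi$ account for $K-I$. It remains to bound $F=\Sigma-K$. Its blocks are $F_{ii}=0$ and

$$F_{ii'}=\sum_{j\ne j'}d_jd_{j'}Q_{ii'}(j,j')U_jU_{j'}^\top .$$

Consequently,

$$\mathbb E_d\|F_{i\bullet}\|_F^2\le2\sum_{i'}\sum_{j,j'}Q_{ii'}(j,j')^2w_jw_{j'}.$$

The rows and columns of $Q_{ii'}$ have length at most one, and $2w_jw_{j'}\le w_j^2+w_{j'}^2$. So this is at most $2k\sum w_j^2\lesssim ku/n$. If $\Psi=0$ it is also at most 8, because Bessel's inequality gives $\sum_{i'}\langle a_{ij},a_{i'j'}\rangle^2\le1$. Bonami's inequality for quadratic polynomials in signs now gives $\mathbb E_d\gamma(F)\lesssim\sqrt{k/q}$.

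For the operator norm, first suppose that $\Psi=0$ and $q=k$. Then (T3) and (6) give $\mathbb E_d\|F\|\lesssim\ell$, which suffices.

In all other cases $q=n/u$. Let $V'=V(d')$ for an independent copy $d'$ of $d$. Decoupling gives $\mathbb E\|F\|\le4\mathbb E\|V(d)^\top V'\|$. By (T3) and (5),

$$\mathbb E_d\|V(d)^\top V'\|^2\lesssim\ell\big(\kappa\|V'\|^2+\|M\|^2\big),\qquad M=[V_1^\top V',\dots,V_n^\top V'],$$

and $\mathbb E\|V'\|^2\lesssim\ell(\|K\|+\kappa)$.

Write $M=\sum_{j'}d'_{j'}M_{j'}$. Then $\sum M_{j'}M_{j'}^\top=\sum_jV_j^\top LV_j\preceq\kappa K$. The matrix obtained by stacking the $M_{j'}$ is, after permuting rows and columns, a $2k\times2k$ array of blocks

$$\big(\operatorname{diag}(Ue_a)\,Q_{ii'}\operatorname{diag}(Ue_b)\big)^\top,\qquad a,b\in\{1,2\}.$$

Each block has norm at most $\max_jw_j$, so $\|\sum M_{j'}^\top M_{j'}\|\le4\kappa^2$. Another application of (T3) gives $\mathbb E\|M\|^2\lesssim\ell(\kappa\|K\|+\kappa^2)$. Altogether,

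$$\mathbb E\|F\|\lesssim\ell\big(\sqrt{\kappa\|K\|}+\kappa\big)\lesssim\eta\|K\|+\ell^2\kappa/\eta .$$

Use $\|K\|\lesssim1+k\Psi u/n$ and $\kappa\lesssim\ell k/q$ to conclude. ∎

*Proof of Theorem 4.1.* We may assume $u\le2k$, since otherwise the bound exceeds one. Fix $\mathcal R$ as in Lemma 6.2.

Let $\mathcal G$ be the set of sign vectors for which both $\gamma(\Sigma-I)$ and $\|\Sigma-I\|$ are at most four times their means. Then $\mathbb P(\mathcal G)\ge1/2$. By (T4), with probability at least $1-e^{-u}$,

$$d=\sum_m\beta_md^{(m)}+z,\qquad d^{(m)}\in\mathcal G,\qquad|z|^2\le16u,$$

where the $\beta_m$ are convex weights. For every $x$, the map $d\mapsto|V(d)x|^2$ is convex. It follows that

$$\Sigma(d)\preceq(1+\eta)\sum_m\beta_m\Sigma(d^{(m)})+(1+\eta^{-1})V(z)^\top V(z).$$

Apply Lemma 6.1 with $\lambda=1+\eta$ and

$$X=(1+\eta)\sum_m\beta_m(\Sigma(d^{(m)})-I),\qquad Y=(1+\eta^{-1})V(z)^\top V(z).$$

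By the triangle inequality, $\gamma(X)$ and $\|X\|$ obey the bounds of Lemma 6.3. Furthermore,

$$\operatorname{tr}Y+u\|Y\|\lesssim\frac{k(u^2+\ell u)}{\eta q}.$$

Indeed, if $q=n/u$, then (5) bounds the left side by $Cu^2\kappa/\eta$. If $\Psi=0$ and $q=k$, then (5) and (6) bound it by $C(u\kappa+u^2)/\eta$. In both cases Lemma 6.2 and $k\le n$ give the claim.

Thus, with total probability at least $1-5e^{-u}$,

$$|\xi_{p,r}|\le\sqrt{\frac{(1+\eta)u}{2k}}+C\left(\frac{\eta u}k+\sqrt{\frac uq}+\frac{\Psi u^2}n+\frac{u^2+\ell^3u}{\eta q}\right).$$

The logarithm can be absorbed. Since $q\ge n/u$,

$$\ell^3\lesssim n^{1/4}\le u+\sqrt n/u\le u+\sqrt{q/u},$$

so $\ell^3u/q\lesssim u^2/q+\sqrt{u/q}$. Also $u/k\lesssim\sqrt{u/k}$. Dividing $\eta$ by an absolute constant completes the proof. ∎

*Proof of the corollaries.* The inverse function of $I_\Psi$ is

$$b(u)=\begin{cases}\max\{\sqrt{u/k},\ \min(u^2/k,u^3/n)\},&\Psi=0,\\ \max\{\sqrt{u/k},\ u/\sqrt n,\ u^3/n,\ \Psi u^2/n\},&\Psi\ge1.\end{cases}$$

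For $u\ge2$ and $a\ge1$, Theorem 4.1 and this formula give

$$\mathbb P(|\xi_{p,r}|>Cb(u))\le5e^{-u},\qquad\sqrt a\,b(u)\le b(au)\le a^3b(u).\tag{7}$$

Taking $u=cI_\Psi(\epsilon)$ proves Corollary 4.1. If this value is below 2, the claim holds trivially for a suitable $C$.

For case 1 of Corollary 4.2, apply Theorem 4.1 with $\eta/8$. Its first term is at most $(1-c\eta)\epsilon$, and the assumption on $n$ makes the second at most $c\eta\epsilon$. For case 2, use (7). In both cases finish with a union bound over the pairs. ∎

## 7. Proof of Theorem 4.2

The estimates (5) and (6) hold for every $U$ with orthonormal columns. Hence (T3) gives $\mathbb E\operatorname{tr}\Sigma^m\le2k(Cm)^m$ for $m\ge1$. Taking $m=u+\log(2k)$ shows that $\|\Sigma-I\|\lesssim u+\log k$ with probability at least $1-e^{-u}$.

By Cauchy–Schwarz and $\operatorname{tr}\Sigma_{ii}=2$,

$$\|(\Sigma-I)_{i\bullet}\|_F^4\le\big(\operatorname{tr}(\Sigma^2)_{ii}\big)^2\le2\operatorname{tr}(\Sigma^3)_{ii}.$$

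Apply Jensen's inequality with the eigenvalues of $\Sigma/(2k)$ as weights. For $u\ge2$,

$$\mathbb E\,\gamma(\Sigma-I)^{2u}\le2^u\,\mathbb E\Big(\frac{\operatorname{tr}\Sigma^3}{2k}\Big)^{u/2}\le2^u\,\mathbb E\frac{\operatorname{tr}\Sigma^{u+1}}{2k}\le(Cu)^u .$$

So $\gamma(\Sigma-I)\lesssim\sqrt u$ with probability at least $1-e^{-u}$.

Now use Lemma 6.1 with $\lambda=1$, $X=\Sigma-I$ and $Y=0$. For $2\le u\le\sqrt k$, with probability at least $1-5e^{-u}$,

$$|\xi_{p,r}|\lesssim\frac u{\sqrt k}+\frac{u(u+\log k)}k\lesssim\frac u{\sqrt k}.$$

For $u>\sqrt k$, the bound $|\xi_{p,r}|\le u/\sqrt k$ is trivial. Thus (7) holds in the short model with $b(u)=u/\sqrt k$. This is the asserted tail bound, and integrating it gives the variance bound. ∎

## 8. Proof of Theorem 4.3

Let $b$ be the function belonging to the model under consideration. It suffices to find, for each $u\ge2$, an admissible matrix and pair with

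$$\|\xi_{p,r}\|_u\gtrsim\min\{1,b(u)\}.\tag{8}$$

Indeed, integrating (7) gives $\|\xi_{p,r}\|_{2u}\lesssim\min\{1,b(u)\}$. The Paley–Zygmund inequality for $|\xi_{p,r}|^u$ then yields

$$\mathbb P\big(|\xi_{p,r}|\ge c\min\{1,b(u)\}\big)\ge e^{-Cu}.$$

The theorem follows with $u=\max\{2,Cb^{-1}(\epsilon)\}$.

We begin with a bound valid for every hashing scheme. Its proof uses the classical moment argument of Welch and Sidelnikov.

**Lemma 8.1.** *For any random map $h$ into $\{\pm1\}^k$ with $k\le n$, we have $\sup_{p,r}\|\xi_{p,r}\|_u\gtrsim\min\{1,\sqrt{u/k}\}$.*

*Proof.* A pair at angle $\pi/(2k)$ always has error at least $1/(2k)$. This settles bounded $k$. By monotonicity in $u$, it remains to treat even integers $u\le ck$.

Draw $p,r$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $\sigma_m$ denote an average of $m$ independent signs. For fixed $h$,

$$\mathbb E\langle h(p),h(r)\rangle^u=\sum_{i_1,\dots,i_u}\big(\mathbb E\,h_{i_1}(p)\cdots h_{i_u}(p)\big)^2\ge\mathbb E(k\sigma_k)^u,$$

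since each tuple with all multiplicities even contributes one.

We have $2\xi_{p,r}=\frac2\pi\arcsin\langle p,r\rangle-\langle h(p),h(r)\rangle/k$, and $\langle p,r\rangle$ is distributed as $\sigma_n$. Also $|\frac2\pi\arcsin x|\le\frac2\pi|x|+x^2$ and $\|\sigma_n\|_u\le\|\sigma_k\|_u$. Taking norms over $h,p,r$ gives

$$2\|\xi_{p,r}\|_u\ge\Big(1-\frac2\pi\Big)\|\sigma_k\|_u-\|\sigma_n\|_{2u}^2\ge c'\sqrt{\frac uk}-\frac{2u}k\gtrsim\sqrt{\frac uk}.\qquad∎$$

The remaining terms come from changes of measure. Suppose that a law $\nu$ of $(\mathcal R,\mathcal D,g)$ has density $\psi$ with $\mathbb E\psi^2\le e^{Cu}$. Hölder's inequality and interpolation give

$$|\mathbb E_\nu\xi_{p,r}|\le\|\xi_{p,r}\|_u\|\psi\|_2^{2/u}\lesssim\|\xi_{p,r}\|_u.\tag{9}$$

Each of the following operations contributes a factor of at most $e^{Cu}$ to $\mathbb E\psi^2$:

- conditioning the signs on an event of probability at least $e^{-Cu}$;
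- shifting $g$ by a vector of length $\sqrt u$, which may depend on the signs;
- raising the variance of $g$ to $1+\alpha$ on a subspace of dimension $\rho$, where $0\le\alpha\le1/2$ and $\alpha^2\rho\lesssim u$. The factor is $(1-\alpha^2)^{-\rho/2}$.

We always take $U_0=[x,y]$ with $x,y$ orthonormal, and $p,r=(x\pm y)/\sqrt2$. Then

$$\xi_{p,r}=-\frac1{2k}\sum_is_i,\qquad s_i=\operatorname{sign}(Z_{i1}+Z_{i2})\operatorname{sign}(Z_{i1}-Z_{i2}).$$

We need two facts about the mean of $s_i$.

**(a)** If $Z_i\sim\mathcal N(v,I)$ and $v_1-|v_2|\ge a\ge0$, the two signs are independent and $\mathbb Es_i\gtrsim\min\{1,a^2\}$.

**(b)** If $Z_i$ is centered Gaussian and $Z_{i1}\pm Z_{i2}$ have correlation $a\ge0$, then $\mathbb Es_i=\frac2\pi\arcsin a\ge2a/\pi$.

### 8.1 The extended model

Lemma 8.1 covers bounded $n$. Since $b(\sqrt n)\ge1$, monotonicity and (7) let us assume that $u$ is a power of two with $2\le u\le\sqrt n$.

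Put $m=n/u$. Let $E_1,E_2$ be the first two blocks of $m$ consecutive coordinates, and define

$$x=\mathcal H\mathbf 1_{E_1}/\sqrt m,\qquad y=\mathcal H\mathbf 1_{E_2}/\sqrt m .$$

Since $\mathcal H=\mathcal H_u\otimes\mathcal H_m$, these vectors are supported on the same $u$ coordinates. Condition on $\mathcal R$ being $+1$ there, an event of probability $2^{-u}$. All matrices below have singleton sets $S_{ij}$, so

$$Z_{ia}=m^{-1/2}\sum_{j\in E_a}d_j\mathcal P_{ij},\qquad a=1,2 .$$

*A common shift.* Suppose that the first $2m$ columns use $M$ distinct Gaussian variables. Condition further on

$$\sum_{j\in E_1}d_j\ge\sqrt{um},\qquad\Big|\sum_{j\in E_2}d_j\Big|\le\tfrac12\sqrt{um}.$$

The first event has probability at least $c^u$: split $E_1$ into $u$ equal groups, each of which has sum at least $\sqrt{m/u}$ with probability at least $c$. The second event is independent of the first and has probability at least $c$, since $m$ is even.

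Shift each of the $M$ variables by $\sqrt{u/M}$. Given the signs, every $Z_i$ has covariance $I$ and mean $v$ with $v_1-|v_2|\ge u/(2\sqrt M)$. By (a) and (9),

$$\|\xi_{p,r}\|_u\gtrsim\min\{1,u^2/M\}.\tag{10}$$

*Toeplitz and circulant matrices.* Here $M\le k+2n/u$, so $u^2/M\gtrsim\min\{u^2/k,u^3/n\}$. Together with Lemma 8.1, this proves (8) for $\Psi=0$.

*A 1-regular matrix.* Identify $E_1\cup E_2$ with the field of order $2m$. Assign distinct nonconstant affine maps $\phi_i$ of this field to the rows. There are $2m(2m-1)\ge n\ge k$ such maps.

Take two independent Gaussian pools $g^{(1)},g^{(2)}$ indexed by the field, and set $\mathcal P_{ij}=g^{(a)}_{\phi_i(j)}$ for $j\in E_a$. Fill all other entries with fresh variables and discard unused ones. Each $\phi_i$ is injective, and two of these maps agree at no more than one point. So $\mathcal P$ is 1-regular.

Since $M\le4m$, (10) gives the lower bound $c\min\{1,u^3/n\}$.

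Alternatively, leave $\mathcal D$ unchanged and raise the variance of the first pool to $1+\alpha$, where $\alpha=\frac12\sqrt{u/m}$. Then $Z_i$ has covariance $\operatorname{diag}(1+\alpha,1)$, and the correlation in (b) is $\alpha/(2+\alpha)$. Hence $\|\xi_{p,r}\|_u\gtrsim u/\sqrt n$.

*Constant columns.* Let $\Psi\ge1$ and $s=\min\{\Psi,m\}$. Set $\mathcal P_{ij}=g_j$ for $j\le s$, and use fresh variables elsewhere. This matrix is Ψ-regular.

Shift $g_j$ by $d_j\sqrt{u/s}$ for $j\le s$. Every $Z_i$ then has mean $(\sqrt{us/m},0)$, so (a) and (9) give $\|\xi_{p,r}\|_u\gtrsim\min\{1,\Psi u^2/n\}$.

The largest of these three bounds and that of Lemma 8.1 gives (8) for $\Psi\ge1$.

### 8.2 The short model

By Lemma 8.1 and monotonicity, we may assume that $u$ is an even integer with $4\le u\le\sqrt k$. Take

$$x=u^{-1/2}\sum_{j\le u}e_j,\qquad y=u^{-1/2}\sum_{j\le u}(-1)^je_j,$$

and condition on $d_1=\dots=d_u=1$.

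The first $u$ columns of the Toeplitz matrix use $k+u-1$ consecutive Gaussian variables. Partition these into at most $3k/u$ intervals of length $u$, padding the last with dummy variables. Let $\Pi$ project onto the vectors that are constant on each interval. Change the covariance of these variables to $I+\alpha\Pi$, where $\alpha=u/(2\sqrt k)$. This is allowed in (9), since $\alpha^2\operatorname{rank}\Pi\le u$.

We have $Z_i=(\langle g,x_i\rangle,\langle g,y_i\rangle)$, where $x_i,y_i$ are translates of $x,y$. Their common support meets at most two intervals. Therefore $|\Pi x_i|^2\ge1/2$ and $|\Pi y_i|^2\le2/u^2\le1/8$.

It follows that $Z_{i1}+Z_{i2}$ and $Z_{i1}-Z_{i2}$ have covariance at least $3\alpha/8$, and each has variance at most 3. By (b) and (9), $\|\xi_{p,r}\|_u\gtrsim u/\sqrt k$. This proves (8) for the short model and completes the proof of Theorem 4.3. ∎
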